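# On the minimum strength and number of covariates to overturn many insignificant results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one set of added covariates can make $k$ insignificant least squares coefficients significant at the same time. The regressions share a sample and baseline controls, the tests are classical two-sided t-tests, and the added covariates may be any real vectors. For fixed $k$ and large degrees of freedom $df$, the worst-case strength required is between $\cot(\pi/4k)\approx 4k/\pi$ and $2k$ times the robustness value of a single t-statistic of zero. When strength is unrestricted and $2\le m\le df/4$, we show that $m$ covariates can overturn any $c\sqrt{m\,df}$ results, where $c>0$ depends only on the significance level $\alpha\le0.05$. An explicit family of regressions shows that this order cannot be improved. For several outcomes with a common treatment, the limit is exact when $m=1$, and our bounds differ asymptotically by a factor of $\pi/2$ when $2\le m=o(df)$.

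## 1. Introduction

Null findings often come in groups. A study may report no effect on several outcomes, or defend its design with a list of placebo regressions. A reader who suspects omitted variables will want to know whether the same variables could have hidden all of these effects. This seems harder than hiding one, since a covariate that moves one estimate away from zero may move another towards it.

For a single regression, Tsao, Perry and Cinelli (2024), building on Cinelli and Hazlett (2020), derive the minimum strength that a covariate needs to reverse an insignificant result. They also show that a matrix of covariates can do no more than a single covariate, and that precision gains alone rarely suffice. Applied to each of $k$ regressions, their formulas give a lower bound on the strength needed for a joint reversal. How far can this bound be raised? Can a group of null results resist covariates of any strength? Does the number of covariates now matter?

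In this paper we answer these questions in the worst case over data sets with common baseline controls. We first show that the required strength can grow linearly in $k$, and no faster. We then prove our main result: with no limit on strength, the number of results that $m\ge2$ covariates can always overturn is of order $\sqrt{m\,df}$, for $m\le df/4$. Lastly, we sharpen the constants for a common treatment. All statements concern the algebra of least squares and need no sampling model.

Fogarty and Small (2016) showed, for matched studies, that requiring one confounder to serve all outcomes strengthens a sensitivity analysis. Zheng et al. (2024) bound the biases of several outcomes under a factor model. We know of no earlier worst-case bounds on joint reversals of insignificance. Our tools come from the theory of coverings by planks, and we credit them where they are used.

## 2. Preliminaries

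### 2.1 Problem setup

Let $\mathbf X$ be an $n\times p$ matrix of full rank that includes a constant, and let $df=n-p-1$. For $j=1,\dots,k$, we regress $Y_j$ on $D_j$ and $\mathbf X$, and test whether the coefficient of $D_j$ is zero. The variables may repeat or be correlated in any way across $j$.

Let $d_j$ and $y_j$ be the residuals of $D_j$ and $Y_j$ on $\mathbf X$, scaled to unit length, and assume that they are not parallel. With $\rho_j=\langle d_j,y_j\rangle$, the t-statistic is $\sqrt{df}\,\rho_j/\sqrt{1-\rho_j^2}$.

We add the same $n\times m$ matrix $\mathbf Z$ to every regression. We require $[\mathbf X,\mathbf Z,D_j,Y_j]$ to have full column rank, so that the new t-statistics are finite. Let $\rho_j(\mathbf Z)$ be the partial correlation of $D_j$ and $Y_j$ given $\mathbf X$ and $\mathbf Z$. Writing $t^*_{\alpha,\nu}$ for the two-sided critical value with $\nu$ degrees of freedom, define
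$$
f^*_m=\frac{t^*_{\alpha,df-m}}{\sqrt{df-m}},\qquad \rho^*_m=\frac{f^*_m}{\sqrt{1+f_m^{*2}}}.
$$
Both increase with $m$, and both are close to $1.96/\sqrt{df}$ when $\alpha=0.05$ and $m\ll df$.

**Definition 1** (Joint reversal). The matrix $\mathbf Z$ *overturns* the family of regressions if $|\rho_j(\mathbf Z)|\ge\rho_m^*$ for all $j$, that is, if all $k$ new t-statistics are significant. Its *strength* is the largest of the $2k$ partial $R^2$ values $R^2_{D_j\sim\mathbf Z|\mathbf X}$ and $R^2_{Y_j\sim\mathbf Z|D_j\mathbf X}$.

**Remark 1.** The signs of the new estimates are left free. They cannot be prescribed, as the case $D_2=D_1$, $Y_2=-Y_1$ shows.

### 2.2 Plank theorems

To reverse a two-sided test, one must move an estimate out of an interval, in either direction. To reverse $k$ tests, one must find a point outside $k$ slabs, or *planks*. We use two known results of this kind.

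**Theorem 1** (Bang, 1951). *Given vectors $v_j$ in a Euclidean space, reals $c_j$ and weights $\theta_j\ge0$, there are signs $\sigma_j$ such that $x=\sum_j\sigma_j\theta_jv_j$ satisfies $|\langle x,v_j\rangle-c_j|\ge\theta_j|v_j|^2$ for all $j$.*

Indeed, any signs that maximize $|x|^2-2\sum_j\sigma_j\theta_jc_j$ will do.

**Theorem 2** (Jiang and Polyanskii, 2017). *Given $k$ unit vectors $e_j$, there is a unit vector $x$ in their span with $|\langle x,e_j\rangle|\ge\sin(\pi/2k)$ for all $j$.*

These theorems concern linear constraints. The change in a partial covariance is quadratic in $\mathbf Z$, and the standard errors change as well, so our main result needs more.

## 3. Results

We first bound the strength needed for a joint reversal. We then remove the limit on strength and count the results that $m$ covariates can reverse.

### 3.1 On the minimum strength to overturn $k$ results

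**Definition 2** (Joint robustness value for insignificance). $\mathrm{JRVI}_\alpha$ is the infimum of the strengths of all matrices $\mathbf Z$, with any number of columns, that overturn the family.

For $k=1$ this is the $\mathrm{RVI}_\alpha$ of Tsao et al. (2024). At a t-statistic of zero it equals $(1+o(1))\rho_1^*$ as $df\to\infty$.

**Theorem 3** (Bounds on $\mathrm{JRVI}_\alpha$).

*(a) Suppose that all $k$ results are insignificant, $df\ge3k$, and $2k\rho_k^*(1+\rho_k^*)<1$. Then $\mathrm{JRVI}_\alpha\le2k\rho_k^*(1+\rho_k^*)$.*

*(b) If $df\ge2k+2$ and $36k\rho_2^*<1$, then every family of $k$ regressions is overturned by two covariates of strength at most $36k\rho_2^*$.*

*(c) For every $k$ there is a family of $k$ regressions, all with t-statistic zero, such that any $\mathbf Z$ that overturns it has strength $R$ satisfying*
$$
\frac{R}{1-R}\ \ge\ \rho_1^*\cot\frac{\pi}{4k}\ \ge\ k\rho_1^*.
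$$

**Remark 2.** For fixed $k$ and $df\to\infty$, parts (a) and (c) differ by a factor below $\pi/2+o(1)$ as $k$ grows. The linear gain is not automatic. If all $2k$ vectors $d_j,y_j$ are orthogonal, each regression can be given its own covariate, and the joint value is essentially the individual one. In the family of part (c), all variables lie in one plane.

### 3.2 On the number of results that $m$ covariates can overturn

#### 3.2.1 Arbitrary regressions

The next theorem makes no assumption on the observed t-statistics or on the correlations among the variables.

**Theorem 4** ($m$ covariates overturn any small family). *Let $m\ge2$ and $df\ge2k+m$. If*
$$
k<\frac{\sqrt m}{7200\,\rho_m^*},
$$
*then every family of $k$ regressions is overturned by some $\mathbf Z$ with $m$ columns.*

We have not optimized the constant. The following construction shows that the rate cannot be improved.

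**Theorem 5** (A family that resists $m$ covariates). *Let $q\ge m$ and $J$ be positive integers with $df\ge2q$ and*
$$
\sin\frac{\pi}{2J}\le\rho_m^*\sqrt{q-m+1}.
$$
*Then there are $k=qJ$ outcomes with a common treatment, all with t-statistic zero, that no $\mathbf Z$ with $m$ columns overturns. In particular, one can take $k=\lceil\pi/(2\arcsin\rho_1^*)\rceil$ for $m=1$, and*
$$
k<\frac{\pi\sqrt{m-1}}{\rho_m^*}+2(m-1)\qquad\text{for }2\le m\le df/4 .
$$

**Corollary 1** (Square-root law). *Fix $\alpha\le0.05$ and let $2\le m\le df/4$. The size of the smallest family that no $m$ covariates overturn lies between $c\sqrt{m\,df}$ and $C\sqrt{m\,df}$, where $c,C>0$ depend only on $\alpha$.*

**Remark 3.** The factor $\sqrt m$ requires very strong covariates. If strength is capped at $R<1$, Theorem 3(c) gives a family of size $O(\sqrt{df})$ that resists any number of them.

#### 3.2.2 Several outcomes and one treatment

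When the treatment is common, the constants become small enough to use.

**Theorem 6** (Common treatment). *Suppose that $D_1=\dots=D_k$ and $df\ge2k+m$. The family is overturned by some $\mathbf Z$ with $m$ columns if*
$$
m=1\ \text{ and }\ k<\frac{\pi}{2\arcsin\rho_1^*},\qquad\text{or}\qquad m\ge2\ \text{ and }\ k<\frac{2\sqrt{m-1}}{f_m^*}.
$$

By Theorem 5, the first threshold is exact. It is about $0.80\sqrt{df}$ at the 5% level. The second is within a factor $\pi/2+o(1)$ of the truth when $m=o(df)$.

**Remark 4.** The case $m=1$ follows quickly from Theorem 2. For $m\ge2$, the order $\sqrt m$, with half of our constant asymptotically, could also be drawn from the strong polarization inequality (see Galicer, Ortega-Moreno and Pinasco, 2026). That inequality gives a unit $x$ with $\sum_j\langle x,e_j\rangle^{-2}\le k^2$. We do not use it, and this route relies on the common treatment.

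**Remark 5.** With a common treatment, the columns of $\mathbf Z$ can be orthogonalized so that only the first is correlated with the treatment given $\mathbf X$. The other $m-1$ columns then leave every point estimate unchanged. Thus the whole improvement from $\sqrt{df}$ to $\sqrt{m\,df}$ comes from smaller standard errors.

## 4. Numerical Example

The vote-by-mail regression examined by Tsao et al. (2024) has $df=4307$. We evaluate our bounds at that size with $\alpha=0.05$; no data are reanalysed.

A single t-statistic of zero has robustness value 2.9%. By Theorem 3, any five insignificant results are overturned by covariates of strength at most 31%, while some families of five require more than 15%. Table 1 reports the counts when strength is unrestricted.

| Number of covariates $m$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Always overturned, up to $k=$ | 52 | 66 | 133 | 200 |
| Some family resists, with $k=$ | 53 | 106 | 216 | 324 |

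*Table 1. Outcomes with a common treatment, from Theorems 5 and 6.*

In particular, there are 53 null results that no single covariate can overturn, although two covariates can. The constant in Theorem 4 is too small to be informative at this sample size.

## 5. Discussion

The first lesson is that reporting many null results offers limited protection against omitted variables. A joint analysis can raise the robustness value of a zero t-statistic by at most a factor of about $2k$, and need not raise it at all. For a fixed number of results, the joint value still vanishes at rate $df^{-1/2}$.

Second, two features of the single-regression theory do not extend to large families. Several covariates can do strictly more than one, and with a common treatment their advantage comes entirely from precision gains.

Two questions remain open. We do not know the best constant in Theorem 6 for $m\ge2$. We also do not know whether Theorem 4 holds for $m=1$ when both treatments and outcomes vary.

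## Appendix: Deferred proofs

Let $W$ be the span of all the $d_j$ and $y_j$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Call a linear map $L$ between Euclidean spaces an *$m$-contraction* if it is injective, never increases length, and preserves length on a subspace of codimension at most $m$. The composition of an $m_1$-contraction and an $m_2$-contraction is an $(m_1+m_2)$-contraction.

**Lemma 1.** *Let $df\ge2k+m$ and let $L$ be an $m$-contraction on $W$. There is a $\mathbf Z$ with $m$ columns and strength at most $\|I-L^\top L\|$ such that $\rho_j(\mathbf Z)$ is the cosine of the angle between $Ld_j$ and $Ly_j$ for all $j$.*

*Proof.* The operator $M=I-L^\top L$ is positive semidefinite, has rank at most $m$, and has norm below one. Let $\mu_i$ be its nonzero eigenvalues, with orthonormal eigenvectors $v_i$. Choose orthonormal $\xi_1,\dots,\xi_m$ orthogonal to $\mathbf X$ and $W$. Put $Z_i=\sqrt{\mu_i}\,v_i+\sqrt{1-\mu_i}\,\xi_i$, with $Z_i=\xi_i$ once the eigenvalues run out.

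These columns are orthonormal, and the residuals of $u,v\in W$ on $\mathbf Z$ have inner product $u^\top(I-M)v=\langle Lu,Lv\rangle$. Injectivity of $L$ gives the rank condition. Every vector of $W$ keeps at least a fraction $1-\|M\|$ of its squared length, which bounds both partial $R^2$ values by $\|M\|$. ∎

**Lemma 2.** *Let $H$ be a subspace of dimension $h$, let $x\perp H$ be a unit vector, and fix finitely many nonzero vectors. There are $h$-contractions $L_\eta$ such that, as $\eta\downarrow0$, each fixed vector $v$ satisfies the following. If $v\notin H$, then $L_\eta v$ tends to the projection of $v$ on $H^\perp$. If $v\in H$, then $L_\eta v/|L_\eta v|$ tends to $x$ or $-x$.*

*Proof.* For $h=0$ use the identity. Otherwise choose a unit $\xi\in H$ that is not orthogonal to any fixed vector in $H$. Put $x_\eta=x\cos\eta+\xi\sin\eta$, and let $H_\eta$ be the orthogonal complement of $x_\eta$ in $H+\mathbb Rx$.

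Let $L_\eta$ multiply $H_\eta$ by $\eta^2$ and fix $H_\eta^\perp$. Since $H_\eta\to H$, the first claim follows. For $v\in H$ we have $L_\eta v=\langle v,\xi\rangle x_\eta\sin\eta+O(\eta^2)$, which gives the second. ∎

The next lemma is a regularized form of the rescaling of Barthe (1998) and Forster (2002).

**Lemma 3.** *Let $c>0$, and let $g_1,\dots,g_K$ satisfy $c|F|<\operatorname{rank}\{g_i:i\in F\}$ for every nonempty index set $F$. Let $\varphi$ be $C^1$ on $[0,\infty)$, with $\varphi(x)-\log(1+x)$ bounded. Then there are $\lambda_i>0$ such that $A=\sum_i\lambda_ig_ig_i^\top$ satisfies $\lambda_i\,g_i^\top\varphi'(A)g_i=c$ for all $i$.*

*Proof.* Put $\lambda_i=e^{s_i}$. The conclusion says that $s$ is a critical point of $\Psi(s)=\operatorname{tr}\varphi(A)-c\sum_is_i$, so it suffices to show that $\Psi$ is coercive.

Choose $c'>c$ that still satisfies the rank condition. Select a linearly independent set $T$ greedily among the indices with $s_i>0$, in decreasing order of $s_i$. Then
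$$
\sum_{i\in T}s_i=\int_0^\infty\operatorname{rank}\{g_i:s_i>t\}\,dt\ \ge\ c'\sum_i(s_i)_+ .
$$
By the Cauchy–Binet formula, $\log\det(I+A)\ge\sum_{i\in T}s_i-O(1)$. Hence
$$
\Psi(s)\ge(c'-c)\sum_i(s_i)_++c\sum_i(-s_i)_+-O(1).\qquad∎
$$

We also need a plank lemma for quadratic constraints. The idea of maximizing a logarithmic potential and using subharmonicity comes from the complex plank theorem of Ball (2001), as simplified by Ortega-Moreno (2021). The quadratic penalty appears in Glazyrin, Karasev and Polyanskii (2022). We adapt the method to differences of squares and to a nonzero base point.

**Lemma 4.** *Let $(u_j,v_j)$ be at most $k$ pairs of unit vectors, let $\omega>0$, and let $B_0$ be a matrix with $\ell\ge2$ columns. There is a matrix $B=B_0+\Delta$ with*
$$
|u_j^\top(I-BB^\top)v_j|\ge\omega/18\quad\text{for all }j.\tag{1}
$$
*If $B_0=0$, then $\|B\|_F^2\le2k\omega$. If all $B_0^\top u_j$ and $B_0^\top v_j$ are nonzero, then*
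$$
\|\Delta\|_F^2\le4\omega\sum_j\left(\frac{|\Delta^\top u_j|}{|B_0^\top u_j|}+\frac{|\Delta^\top v_j|}{|B_0^\top v_j|}\right).\tag{2}
$$

*Proof.* After changing signs, assume that $r_j=\langle u_j,v_j\rangle\ge0$. Put $a_j=(u_j+v_j)/2$ and $b_j=(u_j-v_j)/2$, so that $a_j\perp b_j$ and $|a_j|^2\ge1/2$. Define
$$
P_j=|B^\top a_j|^2,\qquad Q_j=|B^\top b_j|^2+r_j,\qquad\psi_j(B)=\log\max(P_j,Q_j).
$$
The left side of (1) equals $|P_j-Q_j|$. Let $B$ maximize
$$
\Phi(B)=\omega\sum_j\psi_j(B)-\tfrac12\|B-B_0\|_F^2 .
$$
A finite maximum exists, since $\Phi$ is upper semicontinuous, is finite somewhere, and tends to $-\infty$ at infinity.

Fix $j$ and write $s=\max(P_j,Q_j)>0$. Let $\xi$ be uniform on a circle of radius $R$ about the origin, in a plane of $\mathbb R^\ell$ that contains $z=B^\top a_j$. Replace $B$ by $B+a_j\xi^\top/|a_j|^2$. This replaces $z$ by $z+\xi$ and leaves $Q_j$ unchanged.

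The function $\zeta\mapsto\log(|\zeta|^2+\kappa)$ is subharmonic on the plane for every $\kappa\ge0$. Therefore no $\psi_i$ decreases on average. The penalty increases on average by $R^2/(2|a_j|^2)\le R^2$. Maximality gives
$$
\omega\left[\mathbb E\log\max(|z+\xi|^2,Q_j)-\log s\right]\le R^2.\tag{3}
$$

Since $\mathbb E\log|z+\xi|^2\ge\log R^2$, the choice $R^2=es$ shows that $s\ge\omega/e$. This proves (1) if $P_j=0$ or $Q_j=0$.

Otherwise put $\delta=|\log P_j-\log Q_j|$, and take $R=\tau|z|$ with $\tau=\omega/(4s)\le e/4$. The variable $U=\log(|z+\xi|^2/P_j)$ has the form $\log|1+\tau e^{i\theta}|^2$ with $\theta$ uniform. Its Fourier series gives $\mathbb EU=0$ and $\mathbb E[U\cos\theta]=\tau$, so $\mathbb EU_+=\mathbb E|U|/2\ge\tau/2$.

The bracket in (3) is at least $\mathbb EU_+-\delta$. Hence $\omega(\tau/2-\delta)\le\tau^2s$, that is, $\delta\ge\omega/(16s)$. As $\omega/(16s)\le e/16$,
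$$
|P_j-Q_j|=s(1-e^{-\delta})\ge\frac{\omega}{16}\Big(1-\frac e{32}\Big)\ge\frac{\omega}{18}.
$$

If $B_0=0$, note that $\psi_j(tB)\ge\psi_j(B)+2\log t$ for $0<t\le1$. Comparing $\Phi(tB)$ with $\Phi(B)$ as $t\uparrow1$ gives $\|B\|_F^2\le2k\omega$.

For (2), put $w_j=e^{\psi_j/2}$. The triangle inequality gives
$$
w_j(B)\le w_j(B_0)+\tfrac12\big(|\Delta^\top u_j|+|\Delta^\top v_j|\big),\qquad w_j(B_0)\ge\tfrac12\max\big(|B_0^\top u_j|,|B_0^\top v_j|\big).
$$
Thus $\psi_j(B)-\psi_j(B_0)$ is at most twice the $j$th summand in (2). Now use $\Phi(B)\ge\Phi(B_0)$. ∎

**Proof of Theorem 3.** (a) Put $a_j=(d_j+y_j)/2$, $b_j=(d_j-y_j)/2$ and $F_j=a_ja_j^\top-b_jb_j^\top$. Then $\|F_j\|_F^2=(1+\rho_j^2)/2$, and $d_j^\top My_j=\operatorname{tr}(MF_j)$ for symmetric $M$. Consider
$$
M=2\rho_k^*\sum_j\big(a_ja_j^\top+b_jb_j^\top+\sigma_jF_j\big).
$$
Theorem 1, applied to the $F_j$ with the Frobenius inner product, gives signs for which $|\rho_j-d_j^\top My_j|\ge\rho_k^*$ for all $j$.

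Each summand equals $2a_ja_j^\top$ or $2b_jb_j^\top$. So $M$ is positive semidefinite, has rank at most $k$, and satisfies
$$
\operatorname{tr}M\le2\rho_k^*\sum_j(1+|\rho_j|)\le2k\rho_k^*(1+\rho_k^*)<1 .
$$
Apply Lemma 1 to $L=(I-M)^{1/2}$. Since $|Ld_j|$ and $|Ly_j|$ are at most one, every cosine is at least $\rho_k^*$ in absolute value.

(b) Apply Lemma 4 to the pairs $(d_j,y_j)$ with $\ell=2$, $B_0=0$ and $\omega=18\rho_2^*$. Conclude as in (a), with $M=BB^\top$.

(c) In a plane orthogonal to $\mathbf X$, let $d_j$ have angle $\theta_j=j\pi/2k$ and $y_j$ have angle $\theta_j+\pi/2$. Suppose that $\mathbf Z$ overturns this family and has strength $R$. Let $N$ represent the inner product of residuals on this plane, with eigenvalues $1\ge\nu_1\ge\nu_2>0$.

Since $d_j\perp y_j$, the bounds on the partial $R^2$ values give $v^\top Nv\ge1-R$ for each of the $2k$ vectors $v$. Up to sign, one of them is within angle $\pi/4k$ of the eigenvector for $\nu_2$. Hence $(1-\nu_2)\cos^2(\pi/4k)\le R$.

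If that eigenvector has angle $\phi$, then $|d_j^\top Ny_j|=\tfrac12(\nu_1-\nu_2)|\sin2(\theta_j-\phi)|$. For some $j$ the sine is at most $\sin(\pi/2k)$ in absolute value. For that $j$,
$$
\rho_1^*\le|\rho_j(\mathbf Z)|\le\frac{R\sin(\pi/2k)}{2\cos^2(\pi/4k)\,(1-R)}=\frac{R}{1-R}\tan\frac{\pi}{4k}.
$$
Finally, $\tan(\pi/4k)\le1/k$ by convexity. ∎

**Proof of Theorem 4.** If $m\le9$, then $36k\rho_m^*<1$. The proof of Theorem 3(b), with $\omega=18\rho_m^*$, gives a suitable 2-contraction, which is also an $m$-contraction. So assume $m\ge10$, and put $c=m/(8k)$ and $\ell=\lfloor m/2\rfloor$.

*Step 1: removing a crowded subspace.* List the $2k$ vectors $d_j,y_j$ with multiplicity. Let $H\subseteq W$ maximize
$$
c\cdot\#\{\text{listed vectors in }H\}-\dim H,
$$
and choose it of largest dimension among the maximizers. Call a listed vector *heavy* if it lies in $H$, and *light* otherwise.

Let $K$ be the number of light vectors. Comparison with the zero subspace gives $\dim H\le c(2k-K)$. Let $g_1,\dots,g_K$ be the projections of the light vectors on $V=W\cap H^\perp$. They satisfy the rank condition of Lemma 3, since otherwise we could enlarge $H$ without lowering its score. If $K=0$, go to Step 5 with $x=0$ and $S=T=I$.

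*Step 2: spreading the light vectors.* Apply Lemma 3 on $V$, with $\varphi(x)=0$ for $x\le1$ and $\varphi(x)=\log x+1/x-1$ for $x\ge1$. Summing its conclusion over $i$ gives
$$
\sum_{x>1}(1-1/x)=cK,
$$
where $x$ runs over the eigenvalues of $A$. In particular, at most $2cK$ eigenvalues exceed 2.

Let $S$ be obtained from $A$ by replacing each eigenvalue $x$ by $\max(1,x/2)$. Then $A\preceq2S$, and $S^{-1/2}$ is a contraction with
$$
\dim H+\operatorname{rank}(S-I)\le4ck=m/2.\tag{4}
$$

Put $C=S\varphi'(A)$. Its eigenvalues are $0$ for $x\le1$, $(x-1)/x^2$ for $1\le x\le2$, and $(1-1/x)/2$ for $x\ge2$. Therefore $0\preceq C\preceq I/2$ and $\operatorname{tr}C\le cK\le m/4$.

Define $u_i=S^{-1/2}g_i/|S^{-1/2}g_i|$ and $\gamma_i=u_i^\top Cu_i$. Lemma 3 gives $\gamma_i=c/(\lambda_i|S^{-1/2}g_i|^2)>0$, so
$$
\sum_i\frac{u_iu_i^\top}{\gamma_i}=\frac1cS^{-1/2}AS^{-1/2}\preceq\frac{16k}{m}I.\tag{5}
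$$

*Step 3: choosing a base point.* Let $\Gamma=C^{1/2}G$, where $G$ has $\ell$ independent standard Gaussian columns in $V$. Chevet's inequality, in the form due to Gordon (1985), gives
$$
\mathbb E\|\Gamma\|\le\sqrt{\operatorname{tr}C}+\sqrt{\ell\|C\|}\le\sqrt m .
$$
Each $|\Gamma^\top u_i|^2/\gamma_i$ has the $\chi^2_\ell$ distribution. So $\Theta=\sum_i\gamma_i/|\Gamma^\top u_i|^2$ has mean $K/(\ell-2)\le8k/m$.

By Cauchy–Schwarz, $\mathbb E\big(\|\Gamma\|\sqrt\Theta\big)^{1/2}\le\big(\mathbb E\|\Gamma\|\cdot\mathbb E\sqrt\Theta\big)^{1/2}$. Hence some realization has $\|\Gamma\|^2\Theta\le8k$. Put $B_0=\Gamma/(2\|\Gamma\|)$, so that
$$
\|B_0\|=\tfrac12,\qquad\sum_i\frac{\gamma_i}{|B_0^\top u_i|^2}\le32k .
$$
Cauchy–Schwarz and (5) now give, for every $\Delta$,
$$
\sum_i\frac{|\Delta^\top u_i|}{|B_0^\top u_i|}\le\sqrt{\frac{16k}{m}}\,\|\Delta\|_F\sqrt{32k}\le\frac{23k}{\sqrt m}\|\Delta\|_F.\tag{6}
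$$

*Step 4: regressions with a light vector.* Apply Lemma 4, with this $B_0$ and $\omega=\sqrt m/(400k)$, to the pairs of $u_i$ that come from regressions with two light vectors. By (2) and (6), $\|\Delta\|_F\le92\omega k/\sqrt m=0.23$. Thus $\|B\|\le0.73$, and $T=(I-BB^\top)^{1/2}$ is an $\ell$-contraction with $T^2\succeq\frac25I$.

Put $v_i=Tu_i/|Tu_i|$. By (1), the two vectors $v_i$ of each such regression have an inner product of absolute value at least $\sqrt m/(7200k)$.

Next, (5) and $\gamma_i\le1/2$ give $\sum_iv_iv_i^\top\preceq(20k/m)I$. Apply Theorem 1 to the at most $k$ vectors $v_i$ whose partner is heavy, with $c_i=0$ and $\theta_i=\sqrt m/(5k)$. We obtain $x\in V$ with $|\langle x,v_i\rangle|\ge\sqrt m/(5k)$ for these $i$, and
$$
|x|^2\le\frac{m}{25k^2}\cdot k\cdot\frac{20k}{m}<1 .
$$

*Step 5: assembling the covariates.* Enlarge the space by one orthogonal dimension, and use it to complete $x$ to a unit vector. Let $L$ first act as the identity on $H$ and as $TS^{-1/2}$ on $V$, and then apply the map $L_\eta$ of Lemma 2. By (4), $L$ is an $m$-contraction.

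As $\eta\downarrow0$, the direction of each light vector tends to its $v_i$, and that of each heavy vector tends to $\pm x$. The limiting absolute cosine of a regression is therefore:

- at least $\sqrt m/(7200k)$ if both vectors are light;
- at least $\sqrt m/(5k)$ if exactly one is light;
- equal to 1 if both are heavy.

All three values exceed $\rho_m^*$. Take $\eta$ small and apply Lemma 1. ∎

**Proof of Theorem 5.** Choose a unit vector $d$ and $q$ planes, mutually orthogonal and orthogonal to $\mathbf X$. Let $d$ be the treatment. In each plane, take as outcomes the $J$ unit vectors with angles $i\pi/J$, for $0\le i<J$.

Given $\mathbf Z$, let $U$ be the span of $d$ and the residuals of $\mathbf Z$ on $\mathbf X$. Put $U'=U\cap d^\perp$, which has dimension $m$. The residual of $d$ on $(\mathbf X,\mathbf Z)$ has direction $d\cos\theta+x\sin\theta$, for some unit $x\in U'$ and some $\theta$ with $|\sin\theta|<1$.

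For an outcome $y$, the new t-statistic divided by $\sqrt{df-m}$ equals $\sin\theta\,\langle x,y\rangle/\operatorname{dist}(y,U')$. Significance therefore requires
$$
\langle x,y\rangle^2>f_m^{*2}\operatorname{dist}(y,U')^2.\tag{7}
$$

In the $i$th plane, pick the outcome $y_i$ that is closest to being orthogonal to $x$. Then $|\langle x,y_i\rangle|$ is at most $\sin(\pi/2J)$ times the length of the projection of $x$ on that plane. Hence $\gamma=\sum_i\langle x,y_i\rangle^2\le\sin^2(\pi/2J)$.

The $y_i$ are orthonormal and $U'\cap x^\perp$ has dimension $m-1$. It follows that
$$
\sum_i\operatorname{dist}(y_i,U')^2\ge q-(m-1)-\gamma .
$$
Summing (7) over $i$ would give $\gamma>\rho_m^{*2}(q-m+1)$, contrary to the hypothesis.

For $m=1$, take $q=1$. For $m\ge2$, take $q=2(m-1)$ and $J=\lceil\pi/(2\rho_m^*\sqrt{m-1})\rceil$. ∎

**Proof of Corollary 1.** In this range $\rho_m^*\sqrt{df}$ lies between 1 and a constant that depends only on $\alpha$. If $k<\sqrt m/(7200\rho_m^*)$, then $k<df/14400$, so the condition $df\ge2k+m$ of Theorem 4 holds. The upper bound follows from Theorem 5 and $2m\le\sqrt{m\,df}$. ∎

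The last proof uses one more lemma. As in Ball (1991), we adapt the inner product before applying Theorem 1.

**Lemma 5.** *Given vectors $e_1,\dots,e_k$ and an integer $h\ge1$, there are a vector $x$ with $|x|\le1$ and a subspace $G$ with $\dim G\le h$, both within the span of the $e_j$, such that*
$$
|\langle x,e_j\rangle|\ge\frac{2\sqrt h}{k}\operatorname{dist}(e_j,G)\quad\text{for all }j.
$$

*Proof.* The case $h\ge k$ is trivial. Projecting $x$ and $G$ onto the span of the $e_j$ preserves the inequalities. By perturbation in a larger space and compactness, we may therefore assume that the $e_j$ are linearly independent.

Apply Lemma 3 with $c=h/k$ and $\varphi(x)=\log(1+x)$. Let $E$ have columns $\sqrt{\lambda_j}\,e_j$, and put $\Pi=(I+EE^\top)^{-1}$. Then $\lambda_je_j^\top\Pi e_j=c$ and $\operatorname{tr}(I-\Pi)=h$.

Since $0\preceq I-\Pi\preceq I$, the operator $I-\Pi$ is an average of orthogonal projections of rank $h$. The range $G$ of one of them satisfies
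$$
\sum_j\lambda_j\operatorname{dist}(e_j,G)^2\le\sum_j\lambda_je_j^\top\Pi e_j=h .
$$

Put $r_j=(2\sqrt h/k)\operatorname{dist}(e_j,G)$. Theorem 1, applied to the vectors $\Pi^{1/2}e_j$ with weights $r_j\lambda_j/c$, gives signs for which
$$
x=\frac1c\sum_j\sigma_jr_j\lambda_j\Pi e_j
$$
satisfies $|\langle x,e_j\rangle|\ge r_j$ for all $j$. The singular values of $\Pi E$ have the form $s/(1+s^2)\le1/2$. Thus
$$
|x|\le\frac1{2c}\Big(\sum_j\lambda_jr_j^2\Big)^{1/2}\le\frac{k}{2h}\cdot\frac{2\sqrt h}{k}\cdot\sqrt h=1.\qquad∎
$$

**Proof of Theorem 6.** Let $d$ be the common treatment residual, and let $e_j$ be the unit residual of $y_j$ on $d$.

For $m=1$, take $x$ from Theorem 2 and apply Lemma 2 with $H=\mathbb Rd$. The limiting absolute cosines are $|\langle x,e_j\rangle|\ge\sin(\pi/2k)>\rho_1^*$.

For $m\ge2$, take $x$ and $G$ from Lemma 5 with $h=m-1$, and put $\varepsilon=2\sqrt h/k>f_m^*$. Complete $x$ to a unit vector in one extra dimension. Let $H'=(G+\mathbb Rx)\cap x^\perp$, and apply Lemma 2 with $H=\mathbb Rd+H'$, which has dimension at most $m$.

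If $e_j\in H'$, the limiting absolute cosine is 1. Otherwise it equals
$$
\frac{|\langle x,e_j\rangle|}{\sqrt{\langle x,e_j\rangle^2+\operatorname{dist}(e_j,G+\mathbb Rx)^2}}\ \ge\ \frac{\varepsilon}{\sqrt{1+\varepsilon^2}}\ >\ \rho_m^*.
$$
In both cases, take $\eta$ small and apply Lemma 1. ∎
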